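# THE OPTIMAL DIVERSITY OF TYPE-II HARQ OVER FAST RAYLEIGH FADING WITH ONE ERROR CHECK PER ROUND, AND THE POWER IT CAN SAVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the diversity orders used in resource allocation for Type-II Hybrid Automatic Repeat reQuest (HARQ) can be raised by changing only the receiver. We assume a fixed code, independent Rayleigh fading known at the receiver, and ideal error detection applied to one candidate packet per round. The optimal diversity is the value of a finite game played on the codebook. For three rounds of Chase Combining with the binary (133,171) convolutional code, it is 40 instead of 30. Under a vanishing packet loss target, the gain in diversity gives an unbounded power saving, whose exponent we find. Under goodput constraints alone, we show that no improvement of the retransmission terms in the program of Ksairi, Ciblat and Le Martret saves more than a sharp constant factor over Type-I HARQ. This factor is 0.09 dB when the first round has diversity 7.

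## 1. INTRODUCTION

A Type-II HARQ receiver decodes each packet from all the transmissions received so far, by Chase Combining (CC-HARQ) or Incremental Redundancy (IR-HARQ). Ksairi, Ciblat and Le Martret [1] minimize the sum power of an OFDMA network of such links under individual goodput and power constraints. They bound the probability of $l$ consecutive failures by $g_l/\mathrm{SNR}^{d_l}$. Here $d_l$ is the minimum Hamming distance after $l$ rounds, which they take as the maximum diversity. This exponent is exact for the usual decoder. However, a failed round also tells the receiver that one particular candidate is wrong. It is thus natural to ask how much diversity this information can provide, and how much power it can save.

In the literature, related allocation problems are solved in [2], with packet error rate constraints in [3], for energy efficiency in [4], and for Type-I HARQ in [5]. In [6], joint and last-round pairwise error probabilities are shown to differ by at most a factor $2^{l-1}$, which leaves the exponent unchanged. The optimal diversity of ARQ with long codes on block-fading channels is found in [7]. List decoding [8, 9] gains reliability by checking several candidates for one received word. On erasure channels, its performance is governed by the generalized Hamming weights [10, 11]. Trying candidates in order of likelihood without repetition is also classical [8, 12]. In HARQ, by contrast, new observations arrive between the checks, and to our knowledge the best diversity in this setting was not known. *Our main contribution is to determine it for every fixed code, by a lower bound on the failure probability of all receivers and a matching construction.*

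For binary CC-HARQ, merely skipping rejected candidates raises the diversity from $ld_1$ to at least $(3l-1)d_1/2$. Submitting the most likely remaining candidate is nevertheless not always optimal. For binary linear CC-HARQ it achieves at least a fraction $(l+1)/(2l)$ of the optimal diversity, and this is sharp when $l+1$ is a power of two.

## 2. SYSTEM MODEL

We consider a single link with average SNR $x$ until Section 5. The message $u$ is uniform on $\mathcal U=\{0,1\}^{n_b}$ and is sent in at most $L<2^{n_b}$ rounds. Round $j$ carries a word $\phi_j(u)$ over a finite alphabet $\mathcal A$, and $\phi_1$ is injective. In CC-HARQ all the $\phi_j$ are equal. The scheme is *linear* if $\mathcal A=\mathbb F_2$ and all the $\phi_j$ are linear.

The letter $a$ at position $i$ is sent as a point $s$ drawn uniformly from a finite nonempty set $\mathcal X_{i,a}\subset\mathbb C$. The sets of different letters are disjoint. The receiver observes $h\sim\mathcal{CN}(0,x)$ and $y=hs+z$, where $z\sim\mathcal{CN}(0,1)$, independently over positions and rounds. The density of this observation is

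$$W_i(h,y|a)=\frac{e^{-|h|^2/x}}{\pi^2x}\,\frac1{|\mathcal X_{i,a}|}\sum_{s\in\mathcal X_{i,a}}e^{-|y-hs|^2}.\tag{1}$$

Singleton sets give coded modulation on fast fading. Binary letters with half-constellations give the ideally interleaved model of Bit Interleaved Coded Modulation [13] on which [1] relies.

After round $j$, a *receiver* submits one message $\hat u_j$ to an ideal error detector. Its choice may depend on $x$, on rounds $1,\dots,j$ and on private randomness. Define

$$q_l(x)\overset{\rm def}{=}\mathbb P\{\hat u_1\ne u,\dots,\hat u_l\ne u\}.$$

The *conventional* receiver submits the most likely message given the observations. The *exclusion* receiver submits the most likely message among those not yet submitted, which only requires the $j$ best candidates, for instance from a list Viterbi decoder [8]. Both break ties in the same fixed order, so the exclusion receiver never stops later than the conventional one.

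We write $\kappa$ and $C$ for positive constants that do not depend on $x$, and we use three facts about (1).

**(a)** On any bounded subset of $\mathbb C^2$, we have $W_i(\cdot|a)\ge\kappa/x$ for $x\ge1$. The ratios $W_i(\cdot|a')/W_i(\cdot|a)$ are bounded there and do not depend on $x$. This is immediate from (1).

**(b)** For any $a$ and $B$, there is a bounded nonempty open set on which $W_i(\cdot|a)>B\,W_i(\cdot|a')$ for all $a'\neq a$. Take a small neighborhood of $(T,Ts)$, with $s\in\mathcal X_{i,a}$ and $T$ large.

**(c)** For $0<\theta<1$ and $a'\ne a$,

$$\mathbb E\left[\left(\frac{W_i(h,y|a')}{W_i(h,y|a)}\right)^{\theta}\,\middle|\,a\text{ sent}\right]\le\frac{C_\theta}{x}.$$

For singletons $\{s\}$ and $\{s'\}$, Gaussian integration gives the value $1/(1+\theta(1-\theta)|s-s'|^2x)$. The general case follows from the subadditivity of $t^\theta$ and $t^{1-\theta}$.

## 3. OPTIMAL DIVERSITY ASSUMING A FIXED CODE

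For $A\subseteq\mathcal U$, let $w_j(A)$ be the number of positions at which the words $\phi_j(v)$, $v\in A$, do not all agree. It is nondecreasing in $A$. The exponent used in [1] is

$$d_l=\min_{|A|=2}\sum_{j=1}^l w_j(A).$$

The conventional receiver has $q_l=\Theta(x^{-d_l})$ as $x\to\infty$. The upper bound follows from (c) and the union bound. For the lower bound, take $u,v$ at distance $d_l$. By (a) and (b), with probability at least $\kappa x^{-d_l}$, the message $u$ is sent and every differing position favors $v$. All $l$ rounds then fail.

To go further, we introduce a game in which $A_j$ represents the messages left ambiguous by deep fades.

**The game of length $l$.** *In round $j=1,\dots,l$, the channel chooses a set $A_j\subseteq\mathcal U$ with $|A_j|\ge l+2-j$ and pays $w_j(A_j)$. The receiver then deletes some $v_j\in A_j$. The next set must satisfy $A_{j+1}\subseteq A_j\setminus\{v_j\}$.*

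Let $D_l$ be the total payment when the channel minimizes it and the receiver maximizes it. By backward induction both players have optimal strategies, and the receiver's optimal move depends only on $(j,A_j)$.

Let $H_l$ be the smallest total payment over all plays. In any play, pick $u\in A_l\setminus\{v_l\}$. The sets $\{u,v_j,\dots,v_l\}\subseteq A_j$ then form a legal play too. Hence

$$H_l=\min_{u,v_1,\dots,v_l\text{ distinct}}\ \sum_{j=1}^l w_j(\{u,v_j,\dots,v_l\}),\qquad d_l\le H_l\le D_l.\tag{2}$$

Truncating a play shows that $H_j\le H_l$ for $j\le l$.

**Upper bound for the exclusion receiver.** Let $u$ be sent, and let $\Lambda_j(v)$ be the likelihood ratio of $v$ to $u$ after $j$ rounds. If $l$ rounds fail, the submissions $v_1,\dots,v_l$ are distinct, differ from $u$, and satisfy $\Lambda_j(v_j)\ge1$. For a fixed tuple, Markov's inequality bounds the probability of these inequalities by

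$$\mathbb E\prod_{j=1}^l\Lambda_j(v_j)^{1/(l+1)}.$$

This expectation factors over the positions. A position of round $t$ involves only $u,v_t,\dots,v_l$. If these messages agree there, its factor is 1. Otherwise the factor contains $n$ nontrivial ratios, with $1\le n\le l$, and Hölder's inequality and (c) bound it by $C_{n/(l+1)}/x$.

By (2), there are at least $H_l$ factors of the second kind. Summing over the tuples gives $q_l\le\hat g_lx^{-H_l}$ for $x\ge1$ and some constant $\hat g_l$. Taking $\hat g_l\ge1$ extends the bound to all $x>0$.

**Tightness for CC-HARQ.** Take a minimizing tuple in (2). Put $B_j=\{u,v_j,\dots,v_l\}$ and $B_{l+1}=\{u\}$. Let $S_j$ be the set of positions of round $j$ at which $B_j$ disagrees. For $j=1,\dots,l$ in turn, we confine the observations on $S_j$ to bounded open sets so that $v_j$ is strictly more likely than every member of $B_{j+1}$ after round $j$.

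This is possible because the earlier rounds affect these comparisons only through $S_1,\dots,S_{j-1}$, hence by a bounded factor, by (a). Every member of $B_{j+1}$ differs from $v_j$ somewhere on $S_j$, since $\phi_j$ is injective. By (b), we can therefore favor the letters of $v_j$ enough to outweigh that factor.

On this event $\hat u_j\notin B_{j+1}$ for every $j$. Indeed, by induction no member of $B_j$ is submitted before round $j$, so $v_j$ is still available and beats all of $B_{j+1}$. In particular $u$ is never submitted. By (a), the probability that $u$ is sent and this event occurs is at least $\kappa x^{-H_l}$. We have proved the following.

**Theorem 1.** *The exclusion receiver satisfies $q_l(x)\le\hat g_l\,x^{-H_l}$ for all $l\le L$ and $x>0$. For CC-HARQ, it has $q_l(x)=\Theta(x^{-H_l})$ as $x\to\infty$.*

**Lower bound for all receivers.** Let $x\ge1$, and let $\nu$ be the uniform density on the unit ball of $\mathbb C^2$. By (a), there are densities $W_i'$ such that

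$$W_i(\cdot|a)=\beta\nu+(1-\beta)W_i'(\cdot|a),\qquad\beta=\kappa/x\le1/2.$$

This is the standard Doeblin decomposition. It shows that the observations can be simulated from the output of a channel that erases each letter independently with probability $\beta$. After conditioning on the randomness of the simulation and of the receiver, it suffices to treat a deterministic receiver on this erasure channel.

Play the channel's optimal strategy against that receiver. When the strategy chooses $A_j$, show the receiver erasures at the $w_j(A_j)$ positions where $A_j$ disagrees, and the common letters elsewhere. Take $v_j=\hat u_j$ if $\hat u_j\in A_j$, and any $v_j\in A_j$ otherwise. At most $D_l$ erasures are used in total.

Any $u\in A_l\setminus\{v_l\}$ is consistent with all these outputs and is never submitted. The receiver therefore fails if this $u$ is sent and exactly these positions are erased. With $N$ positions in the first $l$ rounds, we get

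$$q_l\ge2^{-n_b-N}\beta^{D_l}.$$

Finally, the observation at an SNR $x<1$ can be simulated from one at SNR 1 as $(\sqrt x\,h,\ \sqrt x\,y+\sqrt{1-x}\,z')$, with independent $z'\sim\mathcal{CN}(0,1)$. The bound for $x=1$ thus also holds for $x<1$.

**A matching receiver.** We now reverse this argument, for $x\ge1$.

> **Algorithm 1** Diversity-optimal receiver for $l$ rounds
>
> $A\leftarrow\mathcal U$. **For** $j=1,\dots,l$:
>
> 1. At each position $i$ of round $j$, declare the letter $a$ if $W_i(h,y|a)>x^{D_l}W_i(h,y|a')$ for all $a'\ne a$. If there is no such letter, declare an erasure.
> 2. Remove from $A$ every message that contradicts a declared letter, and set $A_j\leftarrow A$.
> 3. If $|A_j|\ge l+2-j$, submit the optimal move of the game at $(j,A_j)$. Otherwise submit any member of $A_j$, or any message if $A_j$ is empty.
> 4. Stop if the submission is accepted. Otherwise remove it from $A$.

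A likelihood ratio has mean 1, so a given position is wrongly declared with probability at most $|\mathcal A|x^{-D_l}$. An erasure requires some wrong letter to have likelihood ratio at least $x^{-D_l}$. By (c), this has probability at most $|\mathcal A|C_\theta x^{\theta D_l-1}$ for every $\theta\in(0,1)$, and hence at most $x^{-1+o(1)}$.

Suppose that no letter is wrongly declared and that $l$ rounds fail. Then $A_j$ contains the distinct messages $u,\hat u_j,\dots,\hat u_l$. The sets $A_j$ therefore form a legal play against the receiver's optimal strategy, so $\sum_jw_j(A_j)\ge D_l$. Every position counted by $w_j(A_j)$ was erased. By independence,

$$q_l\le N|\mathcal A|x^{-D_l}+2^N\big(x^{-1+o(1)}\big)^{D_l}.$$

Likewise, $j<l$ failures without a wrong letter give a legal play of length $j$, and so at least $H_j$ erasures. We obtain our main theorem.

**Theorem 2.** *Fix a CC-HARQ or IR-HARQ scheme as in Section 2, and let $l\le L$. There is $\kappa>0$ such that every receiver satisfies*

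$$q_l(x)\ge\kappa(1+x)^{-D_l}\qquad\text{for all }x>0.$$

*As $x\to\infty$, Algorithm 1 achieves $q_l=x^{-D_l+o(1)}$, together with $q_j\le x^{-H_j+o(1)}$ for all $j<l$.*

Rounds after the first may be empty in this theorem. It therefore also covers list decoders with a prescribed number of checks in each round: insert one empty round for each additional check.

## 4. BINARY CHASE COMBINING

We now evaluate the game for CC-HARQ with a binary code of minimum distance $d$, so that $d_l=ld$. Write $w=w_j$.

**Gain from exclusion.** We use Plotkin's counting argument. In a set $A$ of $M\ge2$ messages, each position of disagreement separates at most $\lfloor M^2/4\rfloor$ pairs. Thus

$$w(A)\ge d\binom M2\Big/\lfloor M^2/4\rfloor\ge2d(1-1/M).\tag{3}$$

The case $M=3$ and monotonicity give $w(A)\ge3d/2$ for all $M\ge3$. Summing over $M=2,\dots,l+1$ in (2) yields

$$H_l\ge d\,\max\left\{\frac{3l-1}2,\ 2l-2\ln(l+1)\right\}.\tag{4}$$

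**A Kraft-type strategy for the channel.** From now on the code is linear. Then $w(A)=w(V)$, where $V$ is the subspace spanned by the differences of elements of $A$. We call $V$ the *direction* of $A$, and write $w(v)$ for the weight of the codeword of $v$.

Let $V_1\supseteq\dots\supseteq V_l$ be subspaces with $\sum_j1/|V_j|<1$. The channel starts from $K_1=V_1$. In each later round it chooses a coset $K_j\subseteq K_{j-1}$ of $V_j$ with the smallest fraction of deleted points. It always plays the undeleted part $A_j$ of $K_j$. By induction, the deleted fraction of $K_j$ is at most $\sum_{t<j}1/|V_t|$. Hence

$$|A_j|>|V_j|\sum_{t\ge j}\frac1{|V_t|}\ge l+1-j,$$

and the move is legal.

**Lemma 1.** *If $V_1\supseteq\dots\supseteq V_l$ and $\sum_j1/|V_j|<1$, then $D_l\le\sum_jw(V_j)$.*

For uncoded transmission, $w(A)\ge\log_2|A|$. Combining this with Lemma 1, applied to a fixed coordinate subspace, gives

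$$\log_2\big((l+1)!\big)\le H_l\le D_l\le l\lceil\log_2(l+1)\rceil.\tag{5}$$

**Comparison of $D_l$ and $H_l$.** Clearly $D_1=H_1=d$. For $l\ge2$, write $l=2^r+e$ with $0\le e<2^r$. The directions of the sets in a minimizer of (2) are nested. Refine them to a complete flag $F_1\subset F_2\subset\cdots$ with $\dim F_i=i$, and put $\omega_i=w(F_i)$. The direction of a set of $M$ points has dimension at least $\lceil\log_2M\rceil$. Therefore

$$H_l\ge\sum_{M=2}^{l+1}\omega_{\lceil\log_2M\rceil}\ge(e+1)(\omega_{r+1}-\omega_r)+(2^{r-1}+e+1)\,\omega_r.\tag{6}$$

Apply Lemma 1 with $F_{r+1}$ in the first $2e+1\le l$ rounds and $F_r$ in the others. The sum of the reciprocal sizes is $1-2^{-r-1}$, so

$$D_l\le(2e+1)(\omega_{r+1}-\omega_r)+l\,\omega_r.\tag{7}$$

Each coefficient in (7) is at most $2l/(l+1)$ times the corresponding one in (6). For the first this follows from $2e+1\le l$, and for the second from $2^r+2e+2\ge l+1$. For $l=2$ the two bounds coincide, so $D_2=H_2$.

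To see that the factor is sharp, let $l=2^{r+1}-1$. Take the code that sends $r$ message bits once, one further bit $T$ times, and each remaining bit $lT$ times. If $A_1$ disagrees on one of the remaining bits, the channel pays at least $lT$ at once. Otherwise $A_1$ is a full cube of $l+1$ points, and all later moves of the channel are forced. The receiver can then preserve two messages that differ in the bit sent $T$ times. In both cases the payment is at least $lT$, so $D_l\ge lT$.

On the other hand, deleting first the $2^r$ points of the cube where that bit is 0 gives $H_l\le2^rT+lr$. Hence $D_l/H_l\to2l/(l+1)$ as $T\to\infty$.

**Three rounds.** If the direction $V$ of $A_1$ has dimension 2, then $A_1$ is a full coset and $A_2$ consists of its three remaining points. Their differences are the three nonzero vectors of $V$, so the receiver can leave the heaviest one. The resulting payment is $2w(V)+\max_{v\in V}w(v)$.

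Otherwise the directions of $A_1,A_2,A_3$ contain nested subspaces of dimensions $3,2,1$. By Lemma 1, the channel can hold the payment to the cost of any such flag. Thus

$$D_3=\min\left\{\min_{\dim V=2}\Big[2w(V)+\max_{v\in V}w(v)\Big],\ \min_{\substack{F_1\subset F_2\subset F_3\\ \dim F_i=i}}\ \sum_{i=1}^3w(F_i)\right\},\tag{8}$$

where an empty minimum is $+\infty$. We summarize these results.

**Theorem 3.** *Binary CC-HARQ satisfies (4), so $H_l>d_l$ for $l\ge2$. If the code is also linear, then:*

*i) $D_1=H_1$, $D_2=H_2$, and $D_3$ is given by (8);*

*ii) $D_l\le\frac{2l}{l+1}H_l$, and this constant is the best possible when $l+1$ is a power of two;*

*iii) for uncoded transmission, $d_l=l$, whereas $H_l$ and $D_l$ are both $l\log_2l+O(l)$.*

## 5. CONSEQUENCES FOR POWER AND BANDWIDTH ALLOCATION

Consider $K$ links with fixed modulations and codes, each using rounds of equal length. Link $k$ has bandwidth fraction $\gamma_k$, symbol energy $E_k$ and SNR $G_kE_k$. Let $\alpha_k>0$ be its goodput target divided by the rate of its first round, that is, $\eta_k^{(0)}/(m_kR_k)$ in the notation of [1]. Let $b_{k,l}$ denote $q_{k,l}$ or a bound on it, evaluated at $G_kE_k$.

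**Problem 1.** *Minimize $\sum_k\gamma_kE_k$ over $\gamma_k,E_k>0$ subject to*

$$\gamma_k(1-b_{k,L})\ge\alpha_k\Big(1+\sum_{l=1}^{L-1}b_{k,l}\Big),\qquad\gamma_kE_k\le Q_k,\qquad\sum_k\gamma_k\le1.$$

With $b=q$, the first constraint is the exact goodput constraint. With $b_{k,l}(x)=g_{k,l}x^{-d_{k,l}}$, this is the geometric program of [1]. It remains a geometric program with the monomials of Theorem 1. The case $L=1$ gives the goodput constraint of Type-I HARQ.

**With a loss target.** Remove the caps $Q_k$ and add the constraints $b_{k,L}\le\varepsilon$, in the spirit of [3]. Assume $\sum_k\alpha_k<1$. Let $d_*$, $H_*$ and $D_*$ be the minima over $k$ of $d_{k,L}$, $H_{k,L}$ and $D_{k,L}$.

Take $b=q$ with arbitrary receivers. The goodput constraint forces $\gamma_k\ge\alpha_k$, and Theorem 2 forces $1+G_kE_k\ge(\kappa/\varepsilon)^{1/D_{k,L}}$. The sum power is thus $\Omega(\varepsilon^{-1/D_*})$.

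Conversely, fix $\delta>0$ and use Algorithm 1 with $l=L$, $\gamma_k=\alpha_k/\sum_i\alpha_i$ and $G_kE_k=\varepsilon^{-1/D_*-\delta}$. For small $\varepsilon$ the loss constraints hold. So do the goodput constraints, since all $q_{k,l}\to0$ and $\gamma_k>\alpha_k$.

The same two steps, with SNR $C\varepsilon^{-1/d_*}$ or $C\varepsilon^{-1/H_*}$, apply to the conventional receiver and to both families of monomials.

**Theorem 4.** *Assume $\sum_k\alpha_k<1$, no power caps, and a loss target $\varepsilon\to0$. The infimum of the sum power is:*

*i) $\Theta(\varepsilon^{-1/d_*})$ with the monomials of [1], or with the exact probabilities of the conventional receiver;*

*ii) $\Theta(\varepsilon^{-1/H_*})$ with the monomials of Theorem 1;*

*iii) $\varepsilon^{-1/D_*+o(1)}$ with exact probabilities, when the infimum is also taken over all receivers.*

By Theorem 3, the saving over (i) is unbounded for binary CC-HARQ whenever $L\ge2$.

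**With goodput targets only.** Now let $L\ge2$ and keep the first-round monomials of [1]. Allow $b_{k,2},\dots,b_{k,L}$ to be arbitrary nonnegative functions, including zero.

Take a feasible point and one of its links, and drop the index $k$. Write $d=d_1$, $x=GE$ and $p=g_1x^{-d}$. Feasibility gives $\gamma\ge\alpha(1+p)$. Define $x'$ and $\gamma'$ by

$$g_1x'^{-d}=p'\overset{\rm def}{=}\min\left\{\frac p{1+p},\frac1{d+1}\right\},\qquad\gamma'=\frac\alpha{1-p'}.$$

This pair meets the Type-I goodput constraint, and $\gamma'\le\gamma$. Moreover,

$$\frac{\gamma'x'}{\gamma x}\le\frac{(p/p')^{1/d}}{(1-p')(1+p)}=\begin{cases}(1+p)^{1/d},&p\le1/d,\\[4pt]\left(1+\dfrac1d\right)\dfrac{((d+1)p)^{1/d}}{1+p},&p\ge1/d.\end{cases}$$

The first branch is increasing and joins the second. The second is largest at $p=1/(d-1)$, or as $p\to\infty$ if $d=1$. The supremum is

$$\rho(d)\overset{\rm def}{=}\left(1+\frac1d\right)^{1+1/d}\left(1-\frac1d\right)^{1-1/d},\qquad\rho(1)=4.$$

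This factor is sharp. Take one uncapped link with $b_l=0$ for $l\ge2$, and let $\alpha\to0$. The Type-I power is proportional to $p'^{-1/d}/(1-p')$ and is minimal at $p'=1/(d+1)$. The ratio of the two optima therefore tends to the supremum above.

**Theorem 5.** *In Problem 1, let $L\ge2$ and $b_{k,1}(x)=g_{k,1}x^{-d_{k,1}}$, with arbitrary nonnegative $b_{k,l}$ for $l\ge2$. For every feasible point, the Type-I goodput constraints can be met with no more bandwidth and at most $\rho(d_{k,1})$ times the power on each link $k$. The factor $\rho$ cannot be lowered.*

This theorem concerns the program of [1], which retains the first-round monomial even where it exceeds 1. We do not claim the same bound for the exact first-round error probability.

## 6. NUMERICAL RESULTS

All values below are derived analytically. Table 1 treats CC-HARQ with $n_b\ge3$, for uncoded transmission and for two terminated rate-1/2 convolutional codes. These have octal generators (23,35) and (133,171), and free distances 7 and 10 [14].

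**Table 1.** Diversity after one, two and three rounds, and the factor of Theorem 5

| Code | Conventional $d_l$ | Exclusion $H_l$ | Optimal $D_l$ | $\rho(d_1)$ |
|---|---|---|---|---|
| Uncoded | 1, 2, 3 | 1, 3, 5 | 1, 3, 6 | 6.02 dB |
| (23,35) | 7, 14, 21 | 7, 18, 29 | 7, 18, 30 | 0.09 dB |
| (133,171) | 10, 20, 30 | 10, 25, 40 | 10, 25, 40 | 0.04 dB |

To check the table, take the plane spanned by two consecutive unit messages. Its nonzero weights are $(1,1,2)$, $(7,7,8)$ and $(10,10,10)$ respectively. The three weights of any plane $V$ sum to $2w(V)$. These planes thus attain the minimum $w(V)=\lceil3d/2\rceil$ allowed by (3), which gives $H_2$ and $H_3$. They also attain $\max_vw(v)=\lceil2w(V)/3\rceil$, so they minimize the first term of (8). The second term is at least 6 for uncoded transmission, and at least 31 and 43 for the two codes by (3).

The gain is also visible at a finite loss target. Take uncoded BPSK with $n_b=128$, $L=2$ and $\varepsilon=10^{-6}$. Let $p_m$ be the bit error probability after combining $m$ independent branches. It satisfies $p_m\le\binom{2m-1}m(4x)^{-m}$, with asymptotic equality [15].

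If the exclusion receiver fails twice, then some bit $i$ has a log-likelihood ratio of the wrong sign after round 1, and some bit $j$ has one after round 2. If $i$ and $j$ cannot be chosen distinct, bit $i$ is the only such bit in both rounds. The second submission must then flip bit $i$ and at least one other bit, whose two accumulated ratios have a sum of the wrong sign. Hence

$$q_2\le128\cdot127\,p_1p_2+\binom{128}2p_4\le\frac{762}{x^3}+\frac{1112}{x^4}.$$

This is below $10^{-6}$ at $x=914$. There $q_1\le32/914$, so $\gamma=1.036\,\alpha$ suffices.

The second-round error probability of the conventional decoder is asymptotic to $24/x^2$. Any valid constant in [1] thus has $g_2\ge24$, and its bound requires $x>4898$. For a single link with $\alpha\le0.96$, exclusion saves more than 7 dB over the allocation based on that bound.

## 7. CONCLUSION

We determined the optimal diversity of any fixed Type-II HARQ scheme on independent Rayleigh fading with one ideal error check per round. For binary Chase Combining it exceeds the accumulated Hamming distance from the second round on, and reaching it can require submitting a candidate that is not the most likely one. Under a vanishing loss target, this diversity gives the exact exponent of the minimum sum power. In the goodput-only program of [1], even error-free retransmissions save at most the factor $\rho(d)$ over Type-I HARQ. Imperfect error detection and an efficient implementation of Algorithm 1 are left open.
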